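# Minimax rates for semiparametric Pareto mixtures with selective manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric Pareto mixture of Huang, Wang, Wang and Jin describes reported earnings by a symmetric density of honest reports and a Pareto density of manipulated ones. We determine how accurately its parameters can be estimated when the decision to manipulate depends on earnings. The unknown density ranges over a sufficiently large Hölder ball of order $s$ with a power-law tail bound, and the parameters range over a compact box. We find the minimax rates, including logarithmic factors, in two settings. In the first, symmetry is dropped. In the second, true earnings are symmetric about $\mu>0$, their density at $\mu$ is bounded below, and only firms with losses manipulate. If the Pareto threshold satisfies $\alpha<2\mu$ and $\alpha\ne\mu$, the exponent of the second rate is discontinuous in $s$. Under the weakest tail bound considered, the rate for the proportion of manipulators is then $1/\log n$ for $s\le1$, $n^{-(s-1)/(2s+1)}$ for $1<s\le2$, and $n^{-1/2}$ for $s>2$. The lower bounds persist when the probability of manipulating a loss is monotone and nearly constant.

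AMS 2000 subject classifications: Primary 62G05; secondary 62C20, 62G32.

Keywords and phrases: Semiparametric mixture models, Minimax lower bound, Earnings manipulation, Selection, Tail index.

## 1. INTRODUCTION

Histograms of reported earnings, such as return on equity (ROE), show too few small losses and too many small profits. Burgstahler and Dichev [4] attributed this pattern to manipulation, and estimated its frequency by assuming that unmanaged earnings are roughly symmetric. Two quantities are of direct interest: the proportion of firms that manipulate, and the average earnings before manipulation.

Huang et al. [10] approach both through the mixture

$$f(x)=\lambda g(x;\alpha,\beta)+(1-\lambda)p(x-\mu),\qquad g(x;\alpha,\beta)=\beta\alpha^\beta x^{-\beta-1}I(x\ge\alpha),\tag{1}$$

where $p$ is an unknown even density. They prove identifiability when $p$ is continuous and $x^{\beta+1}p(x)\to0$: the jump of $f$ gives $\alpha$ and $\lambda\beta$, and the tail gives $\beta$. Mixtures of this type were studied by Bordes et al. [2], Bordes and Vandekerkhove [3] and Ma and Yao [12], and they admit root-$n$ estimators under regularity conditions. See Xiang et al. [15] for a survey.

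These estimators rely on symmetry over the whole line. In the application of [10], however, the manipulators are understood to be firms with losses. If true earnings are symmetric and some losses are removed, the remaining earnings are in general asymmetric. The identifiability argument survives this change, because it finds $\lambda$, $\alpha$ and $\beta$ without using symmetry. It does not say how much accuracy is lost.

The ingredients of that argument have been studied separately. Chu and Cheng [5] and Gayraud [7] treat jumps of a density, and Stone [13] gives the optimal rates for a density and its derivatives. Hall and Welsh [8] give the optimal rates for the index and scale of a Pareto-type tail. De Haan and Resnick [6] estimate the index with error of order $1/\log n$ from extreme order statistics. In the related literature on bunching, Blomquist et al. [1] show that identification depends on restrictions on the counterfactual density, and K. Huang [9] obtains minimax risks for an elasticity. We know of no earlier minimax result that combines a jump, a tail and a partly observed symmetry.

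This paper makes three contributions. First, we find the minimax rates in the model without symmetry, which quantify the jump-and-tail argument of [10] exactly. Second, we find them when only losses are manipulated. For thresholds positioned as in the ROE fit, symmetry then gains at most logarithmic factors when $s\le2$, but gives the parametric rate when $s>2$. Third, we construct pairs of symmetric earnings distributions with different centers whose reports are almost indistinguishable. All rates are worst-case rates under the smoothness, tail and compactness conditions of Section 2. Under the same conditions, model (1) allows root-$n$ estimation for every $s>0$.

Section 2 defines the models and states the rates. Section 3 gives estimators that attain them, and Section 4 gives the examples behind the lower bounds. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

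## 2. IDENTIFIABILITY AND MINIMAX RATES

### 2.1 Models and identifiability

Let true earnings have density $q=p(\cdot-\mu)$. A firm with earnings $x$ manipulates with probability $\pi(x)$, and then reports a Pareto variable. The reported density is

$$f(x)=\{1-\pi(x)\}q(x)+\lambda g(x;\alpha,\beta),\qquad \lambda=\int\pi q.\tag{2}$$

We observe an independent sample $X_1,\dots,X_n$ from $f$. The parameter $(\lambda,\alpha,\beta,\mu)$ lies in a compact box $\Theta\subset(0,1/2)\times(0,\infty)^3$ with nonempty interior.

Fix $s>0$, $\kappa\ge0$ and $L>0$. With $r=\lceil s\rceil$, put

$$\|\phi\|_s=\sum_{l<r}\sup|\phi^{(l)}|+\sup_{x\ne y}\frac{|\phi^{(r-1)}(x)-\phi^{(r-1)}(y)|}{|x-y|^{s-r+1}}.$$

Thus $s=2$ corresponds to a Lipschitz first derivative. We use three conditions.

- **(C1)** $\|q\|_s\le L$.
- **(C2)** $0\le q(x)\le L(1+|x|)^{-1-\beta(1+\kappa)}$, and $x^{\beta+1}q(x)\to0$ as $x\to\infty$.
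- **(C3)** $q$ is a probability density symmetric about $\mu$, and $q(\mu)\ge1/L$.

The first two are uniform versions of the continuity and tail conditions of [10]. We compare three models.

- $\mathcal M_{\rm ind}$ consists of the densities (2) with (C1)–(C3) and $\pi\equiv\lambda$. This is model (1).
- $\mathcal M_{\rm loss}$ consists of the densities (2) with (C1)–(C3) and a measurable $\pi:\mathbb R\to[0,1]$ that vanishes on $[0,\infty)$.
- $\mathcal M_{\rm free}$ consists of the densities $q+\lambda g$ with (C1), (C2) and $\int q=1-\lambda$. There is no symmetry, and $\mu$ plays no role.

In each model, $f-\lambda g$ agrees on $(0,\infty)$ with a function satisfying (C1) and (C2). Hence $\alpha$ is the only jump of $f$ on $(0,\infty)$, and the relation $f(x)\sim\lambda\beta\alpha^\beta x^{-\beta-1}$ identifies $\beta$ and $\lambda$, as in [10]. Conditions (C1) and (C3) give $c>0$ such that

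$$\Big|\int_x^\infty q-\frac12\Big|\ge c|x-\mu|\quad\text{for all $x$ in the range of }\mu.\tag{3}$$

So $\mu$ is identified in the first two models. It is the mean of true earnings whenever that mean exists.

### 2.2 Minimax rates

We call $\rho_n$ the *minimax rate* for a parameter $\vartheta$ over $\mathcal M$ if some estimator has error $O_P(\rho_n)$ uniformly over $\mathcal M$, and if, for some $c>0$ and all large $n$,

$$\inf_{\hat\vartheta}\sup_{f\in\mathcal M}P_f(|\hat\vartheta-\vartheta|\ge c\rho_n)\ge1/4.\tag{4}$$

The jump, the change of slope at the jump, and the tail contribute the respective rates

$$j_n=n^{-s/(2s+1)},\qquad k_n=n^{-(s-1)/(2s+1)},\qquad t_n=n^{-\kappa/(2\kappa+1)}.$$

Define

$$\Lambda_n=\min\Big\{k_n,\ t_n\log n,\ j_n+\frac{t_n}{\log n}\Big\},\qquad B_n=\min\Big\{k_n,\ t_n,\ \frac{j_n+t_n}{\log n}\Big\}.$$

Below, $L_0$ is a constant depending only on $\Theta$, $s$ and $\kappa$.

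**Theorem 2.1.** *Let $L\ge L_0$. Over $\mathcal M_{\rm free}$, the minimax rate is $\Lambda_n$ for $\lambda$ and $B_n$ for $\beta$.*

When $\kappa>s$, these are the tail rates of Hall and Welsh [8]. When $s-1\le\kappa<s$, both parameters have rate $t_n/\log n$. This is faster than the rates obtained from the threshold alone or from the tail alone.

**Theorem 2.2.** *Let $L\ge L_0$, and suppose that $\alpha<2\mu$ and $\alpha\ne\mu$ throughout $\Theta$. The minimax rates over $\mathcal M_{\rm loss}$ are as follows.*

1. *If $s\le1$, the rate is $\Lambda_n$ for $\lambda$ and $\mu$, and $B_n$ for $\beta$.*
2. *If $1<s\le2$, the rate is $\min\{k_n,t_n/\log n\}$ for each of $\lambda,\beta,\mu$.*
3. *If $s>2$, the rate is $n^{-1/2}$ for each of $\lambda,\beta,\mu$. Moreover, (4) holds with $c=c'L^{3/(2s-4)}$, where $c'>0$ does not depend on $L$.*

*If instead $\alpha>2\mu$ throughout $\Theta$, the rates in part 1 hold for every $s>0$.*

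*For any fixed $\omega>0$, all these lower bounds remain valid if $\pi$ is required to be nondecreasing on $(-\infty,0)$ and to vary there by at most $\omega$. The constants $c$ and $c'$ then depend on $\omega$.*

At $s=2$, the exponent in part 2 is $\max\{1/5,\kappa/(2\kappa+1)\}<1/2$. The exponent therefore jumps at $s=2$ for every $\kappa$. Part 3 shows the price of this jump: the power of $L$ in the constant diverges as $s\downarrow2$. The ROE estimates of [10], $\alpha=0.065$ and $\mu=0.1172$, satisfy the position condition of parts 1–3.

*Table 1. Minimax rates for $\lambda$ when $\kappa=0$ and $L\ge L_0$*

| Model | $s\le1$ | $1<s\le2$ | $s>2$ |
|---|---|---|---|
| $\mathcal M_{\rm ind}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathcal M_{\rm loss}$ with $\alpha<2\mu$, $\alpha\ne\mu$ | $1/\log n$ | $n^{-(s-1)/(2s+1)}$ | $n^{-1/2}$ |
| $\mathcal M_{\rm free}$, or $\mathcal M_{\rm loss}$ with $\alpha>2\mu$ | $1/\log n$ | $n^{-(s-1)/(2s+1)}$ | $n^{-(s-1)/(2s+1)}$ |

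## 3. ESTIMATION PROCEDURE

The estimators may use $\Theta,s,\kappa$ and $L$. Each estimate is projected onto the range of its parameter, and is set arbitrarily when its formula is undefined.

### 3.1 Estimation from the jump and the tail

With the first half of the sample, form a histogram with bin width $v_n=(\log n)^2/n$. Use a compact interval in $(0,\infty)$ whose interior contains the range of $\alpha$. As in [5, 7], let $\hat\alpha$ be the midpoint of the bin for which the height of the right neighbor minus that of the left neighbor is largest.

Let $h=n^{-1/(2s+1)}$. For $i=0,1$, choose a bounded kernel $K_i$ supported on $[1,2]$ with $\int u^lK_i(u)\,du=I(l=i)$ for $0\le l\le r$. Let $\hat J_i$ be the average, over the second half of the sample, of

$$h^{-i-1}\Big\{K_i\Big(\frac{X-\hat\alpha}{h}\Big)-(-1)^iK_i\Big(\frac{\hat\alpha-X}{h}\Big)\Big\}.$$

These averages estimate $J_0=\lambda\beta/\alpha$ and $J_1=-\lambda\beta(\beta+1)/\alpha^2$.

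Let $Y_l$ be the $l$th largest observation, put $m=\lceil t_n^{-2}\rceil$, and define

$$T_n(\lambda,\alpha,\beta)=\log\lambda-\beta\log(Y_m/\alpha)-\log(m/n).$$

Consider three estimators.

- **(a)** $\hat\beta=-1-\hat\alpha\hat J_1/\hat J_0$ and $\hat\lambda=\hat\alpha\hat J_0/\hat\beta$.
- **(b)** $\hat\beta=\log2/\log(Y_m/Y_{2m})$ and $\hat\lambda=(m/n)(Y_m/\hat\alpha)^{\hat\beta}$.
- **(c)** $\hat\beta$ minimizes $|T_n(\hat\alpha\hat J_0/b,\hat\alpha,b)|$ over $b$ in the range of $\beta$, and $\hat\lambda=\hat\alpha\hat J_0/\hat\beta$.

**Theorem 3.1.** *Uniformly over each of the three models, $\hat\alpha-\alpha=O_P(v_n)$. The errors of $(\hat\lambda,\hat\beta)$ are, uniformly in probability, of order at most*

$$\text{(a) }(k_n,\ k_n),\qquad\text{(b) }(t_n\log n,\ t_n),\qquad\text{(c) }\Big(j_n+\frac{t_n}{\log n},\ \frac{j_n+t_n}{\log n}\Big).$$

Taking the best estimator for each parameter gives the upper bounds $\Lambda_n$ and $B_n$.

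To estimate $\mu$ in $\mathcal M_{\rm loss}$, let $F_n$ be the empirical distribution function. Over the range of $\mu$, minimize

$$\Big|1-F_n(x)-\hat\lambda\int_x^\infty g(y;\hat\alpha,\hat\beta)\,dy-\frac12\Big|$$

to within $1/n$. Suppose that $\hat\lambda$ and $\hat\beta$ have errors $O_P(\rho_n)$, where $n^{-1/2}=O(\rho_n)$. The criterion is then uniformly within $O_P(\rho_n)$ of the left side of (3), so $\hat\mu-\mu=O_P(\rho_n)$. This applies with $\rho_n=\Lambda_n$ and with $\rho_n=k_n$.

### 3.2 Estimation using symmetry

In $\mathcal M_{\rm loss}$, the function $f-\lambda g$ is still symmetric on $[0,2\mu]$. The next theorem shows what this adds.

**Theorem 3.2.** *Let $f$ and $f^*$ both belong to $\mathcal M_{\rm ind}$, or both to $\mathcal M_{\rm loss}$, with distribution functions $F$ and $F^*$. Put $\delta=\sup|F-F^*|$ and $\Delta=|\lambda-\lambda^*|+|\beta-\beta^*|$. There is a constant $C=C(\Theta,s,\kappa,L)$ with the following properties.*

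1. *$|\alpha-\alpha^*|\le C\delta$ and $|\mu-\mu^*|\le C(\Delta+\delta)$.*
2. *In $\mathcal M_{\rm ind}$, $\Delta\le C\delta$.*
3. *In $\mathcal M_{\rm loss}$, suppose that $\alpha<2\mu$ and $\alpha\ne\mu$ throughout $\Theta$. Then $\Delta\le C(\delta+|\beta-\beta^*|)$ if $s>1$, and $\Delta\le C\delta$ if $s>2$.*

Choose $f^*$ in the model to minimize, to within 1,

$$\sqrt n\,\sup|F^*-F_n|+t_n^{-1}|T_n(\lambda^*,\alpha^*,\beta^*)|.\tag{5}$$

A measurable choice can be made from a countable dense subset of the model. At the true density, (5) is $O_P(1)$, by the Dvoretzky–Kiefer–Wolfowitz inequality and (A.1) below. Hence $\delta=O_P(n^{-1/2})$. Theorem 3.2 now gives the root-$n$ rate in $\mathcal M_{\rm ind}$ for all $s$, and the upper bound in part 3 of Theorem 2.2.

For part 2 of Theorem 2.2, subtract the values of $T_n$ at the fitted and true parameters. With probability tending to one, $\log(Y_m/\alpha)\ge c\log n$, and so

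$$c\,|\beta^*-\beta|\log n\le O_P(t_n)+C(\Delta+\delta)\le O_P(t_n)+C'|\beta^*-\beta|.$$

Thus $\beta^*-\beta=O_P(t_n/\log n)$. Since $n^{-1/2}=o(t_n/\log n)$, Theorem 3.2 gives the same bound for $\lambda$ and $\mu$. Together with Section 3.1, this proves all the upper bounds.

The first row of Table 1 cannot be improved. With $q,\alpha,\beta$ fixed, changing $\lambda$ by $u$ changes model (1) by $O(|u|)$ in Hellinger distance.

## 4. LEAST FAVORABLE EXAMPLES

### 4.1 Perturbing the Pareto component

Fix an interior point $(\lambda,\alpha,\beta,\mu)$ of $\Theta$ and a constant $\eta\in(0,1]$. Put

$$\gamma=1+\beta(1+\kappa),\qquad x_n=n^{1/\{\beta(2\kappa+1)\}},\qquad \ell(x)=a+b\log(x/\alpha).$$

Let $G_0=\lambda g(\cdot;\alpha,\beta)$ and $G_1=e^{-\ell}G_0$. Then $G_1=\lambda_1g(\cdot;\alpha,\beta_1)$, where $\beta_1=\beta+b$ and $\lambda_1=\lambda e^{-a}\beta/(\beta+b)$. Table 2 lists three choices of $a$, $b$ and a width $w$.

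*Table 2. The three perturbations*

| Case | $a$ | $b$ | $w$ |
|---|---|---|---|
| I | $0$ | $\eta\min(k_n,t_n/\log n)$ | $h$ |
| II | $\eta\min(j_n,t_n\log n)$ | $-a/\log(2x_n/\alpha)$ | $h$ |
| III | $0$ | $\eta w^{-3/2}n^{-1/2}$ | fixed in $(0,1]$ |

In each case, $\varepsilon=\max(a,b)$ tends to zero and $|\lambda_1-\lambda|\asymp\varepsilon$.

Let $\chi$ be a smooth nondecreasing function that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and one on $[1,\infty)$. We transfer to the nonparametric component the function

$$D(x)=\{G_0(x)-G_1(x)\}\,\chi\Big(\frac{x-\alpha}{w}\Big)\chi\Big(2-\frac{x}{x_n}\Big).$$

Put $\sigma=(\alpha-2\mu)/3$ if $\alpha>2\mu$, and $\sigma=1$ otherwise. With $z(x)=(|x-\mu|-\mu)/\sigma$, define

$$\zeta(x)=\chi(2-z(x)),\qquad \xi(x)=c_n\frac{\chi(z(x)-1)\,|x-\mu|^{-\gamma}}{1+(x-\mu)^2/x_n^2},$$

where $c_n\asymp1$ makes $\xi$ a probability density. Both functions are symmetric about $\mu$. On $[-\sigma,2\mu+\sigma]$ we have $\zeta=1$ and $\xi=0$.

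### 4.2 Two examples

**Example 1 (no symmetry).** Let $f_0=(1-\lambda)\xi+G_0$ and $f_1=(\tau_1\xi+D)+G_1$, where $\tau_1$ is chosen so that $\int f_1=1$.

**Example 2 (selection from losses).** We need a symmetric density that stays symmetric on a window, about a new center, after $D$ is added. We use the fact that two reflections compose to a translation, which also underlies nonidentifiability examples for symmetric mixtures [2, 11]. Put

$$c_0=\frac{1/2-\lambda}{2\mu+4\sigma},\qquad d=\frac1{c_0}\int D,\qquad S(x)=\sum_{i\ge0}D(x-2di),$$

$$V(x)=c_0-S(x)-S(2\mu-x).$$

The sum is finite at each $x$. The function $V$ is symmetric about $\mu$, whereas

$$V(x)+D(x)=c_0-S(x-2d)-S(2\mu-x)\tag{6}$$

is symmetric about $\mu_1=\mu+d$. Let $q_0=\zeta V+\tau\xi$, with $\tau$ chosen so that $\int q_0=1$, and let

$$q_1(x)=\begin{cases}(q_0+D)(x),&x\ge0,\\ (q_0+D)(2\mu_1-x),&x\le2\mu_1.\end{cases}$$

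When $2d\le\sigma$, the two formulas agree on their overlap by (6).

For $x\ge0$, set $f_i=q_i+G_i$. For $x<0$, let $\psi(x)$ be the total variation of $\log(q_1/q_0)$ on $(-\infty,x]$, and set

$$f_i(x)=M_i\frac{e^{-\psi(x)}q_0(x)}{\int_{-\infty}^0e^{-\psi}q_0},\qquad M_i=\int_{-\infty}^0q_i-\lambda_i,$$

where $\lambda_0=\lambda$. The manipulation probabilities are $\pi_i=(1-f_i/q_i)I(x<0)$.

Write $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$.

**Theorem 4.1.** *Let $L\ge L_0$, let $\eta$ be sufficiently small, and let $n$ be sufficiently large. The pair in Example 1 belongs to $\mathcal M_{\rm free}$ in Cases I and II. The pair in Example 2 belongs to $\mathcal M_{\rm loss}$ in each of the following situations:*

- *Case I, if $s\le2$ or $\alpha>2\mu$;*
- *Case II, if $s\le1$ or $\alpha>2\mu$;*
- *Case III, if $s>2$ and $w=(L_0/L)^{1/(s-2)}$.*

*All these pairs satisfy $H^2(f_0,f_1)\le C\eta^2/n$. In Example 2, $d\asymp\varepsilon$, and each $\pi_i$ is nondecreasing on $(-\infty,0)$ and varies there by at most $C\eta$. The constants and the admissible range of $\eta$ do not depend on $L$.*

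Choose $\eta$ so that $H^2(f_0,f_1)\le1/(4n)$. The two sample laws are then within $1/2$ in total variation. By Le Cam's two-point argument [14, Chapter 2], under one of these laws any estimator errs by at least half the parameter separation with probability at least $1/4$.

The separation is of order $\varepsilon$ for $\lambda$ and $\mu$, and equals $|b|$ for $\beta$. Since $j_n\le k_n$,

$$\begin{aligned}\Lambda_n&\asymp\max\{\min(k_n,t_n/\log n),\ \min(j_n,t_n\log n)\},\\ B_n&\asymp\max\{\min(k_n,t_n/\log n),\ \min(j_n/\log n,t_n)\}.\end{aligned}$$

Cases I and II therefore give the lower bounds $\Lambda_n$ and $B_n$ wherever these are claimed. Case I gives part 2 of Theorem 2.2. Case III gives part 3, with separation of order $(L/L_0)^{3/(2s-4)}n^{-1/2}$. Taking $C\eta\le\omega$ gives the assertion about $\pi$. This completes the deduction of Theorems 2.1 and 2.2.

## 5. DISCUSSION

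The conditions of [10] continue to identify the proportion of manipulators when these firms are selected from those with losses. The attainable accuracy, however, can fall from $n^{-1/2}$ to $1/\log n$. This happens even when the selection probability is monotone and nearly constant over losses.

The threshold $s=2$ has a simple source. A small shift of the center changes the symmetry equation by a multiple of $q'$. A change of $(\lambda,\beta)$ that preserves the jump changes the same equation by a function with a kink at $\alpha$. The two changes can cancel if $q'$ has a kink, which is allowed exactly when $s\le2$.

The lower bounds concern the worst case. The least favorable densities have a special shape on $[0,2\mu]$ and need not be unimodal, so the bounds do not show that a particular fit to ROE data is inaccurate. We have not treated the boundary positions $\alpha=\mu$ and $\alpha=2\mu$ in $\mathcal M_{\rm loss}$, adaptation to $s$ and $\kappa$, or efficient computation of (5).

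## APPENDIX A. PROOFS

### A.1 Upper bounds

**Proof of Theorem 3.1.** All bounds are uniform over the model. By Bernstein's inequality, a histogram height differs from its mean by more than a fixed $u\in(0,1)$ with probability at most $2\exp\{-cu^2(\log n)^2\}$. There are $O(n)$ bins, so the largest deviation is $o_P(1)$.

For the bin containing $\alpha$, the expected difference between its neighbors is $J_0+o(1)$. When neither a bin nor its neighbors contain $\alpha$, that difference is $o(1)$ by (C1). Hence $|\hat\alpha-\alpha|\le2v_n$ with probability tending to one.

Condition on such a value of $\hat\alpha$. Since $v_n=o(h)$, the two kernel windows lie on opposite sides of $\alpha$. The Taylor polynomial of $f-\lambda g$ at $\hat\alpha$ cancels between them, and its remainder contributes $O(h^{s-i})$ to the mean of $\hat J_i$. The Pareto term contributes $J_i+O(v_n+h^{s-i})$. The variance is $O(n^{-1}h^{-2i-1})$. Therefore

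$$\hat J_0-J_0=O_P(j_n),\qquad \hat J_1-J_1=O_P(k_n).$$

This proves (a) for $s>1$. For $s\le1$, (a) is trivial because $k_n\ge1$.

By (C2), for $x\ge\alpha$,

$$1-F(x)=\lambda(x/\alpha)^{-\beta}\{1+e(x)\},\qquad0\le e(x)\le Cx^{-\beta\kappa}.$$

For $l\in\{m,2m\}$, the variable $1-F(Y_l)$ is the $l$th smallest of $n$ uniform variables. Its logarithm is therefore $\log(l/n)+O_P(l^{-1/2})$. In particular, $Y_l>\alpha$ with probability tending to one, and $Y_l^{-\beta}=O_P(l/n)$. Since $l^{-1/2}\asymp(l/n)^\kappa\asymp t_n$,

$$\log\lambda-\beta\log(Y_l/\alpha)-\log(l/n)=O_P(t_n).\tag{A.1}$$

It follows that $\log(Y_m/\alpha)\asymp\log n$ with probability tending to one. If $\kappa>0$, subtracting the two instances of (A.1) gives the bound on $\hat\beta$ in (b), and substituting back gives the bound on $\hat\lambda$. If $\kappa=0$, (b) is trivial.

Finally, the function $b\mapsto T_n(\hat\alpha\hat J_0/b,\hat\alpha,b)$ is $O_P(j_n+t_n)$ at $b=\beta$, and hence also at the minimizer in (c). With probability tending to one, its derivative satisfies $-1/b-\log(Y_m/\hat\alpha)\le-c\log n$. This gives the bound on $\hat\beta$ in (c). The bound on $\hat\lambda$ follows from its formula. ∎

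**Proof of Theorem 3.2.** *Part 1.* Suppose that $\alpha<\alpha^*$, and let $u=\min(\alpha^*-\alpha,u_0)$ for a small constant $u_0$. By (C1),

$$4\delta\ge\int_\alpha^{\alpha+u}(f-f^*)-\int_{\alpha-u}^\alpha(f-f^*)\ge cu-Cu^{1+\min(s,1)}\ge cu/2.$$

Since $\Theta$ is bounded, $|\alpha-\alpha^*|\le C\delta$.

Write $Q(x)=\int_x^\infty q$ and $P(x)=\lambda\int_x^\infty g$, and define $Q^*$ and $P^*$ likewise. The function $P$ is Lipschitz in $(\lambda,\alpha,\beta)$, uniformly in $x$. On $[0,\infty)$, $Q$ equals $1-F-P$ in $\mathcal M_{\rm loss}$ and $(1-F-P)/(1-\lambda)$ in $\mathcal M_{\rm ind}$. Hence $|Q-Q^*|\le C(\Delta+\delta)$ there. Evaluating at $\mu^*$ and using (3) bounds $|\mu-\mu^*|$.

*Part 2.* For large $x$, symmetry gives $P(x)=1-F(x)-F(2\mu-x)$, and similarly for $P^*$. By (C2) and part 1,

$$|P(x)-P^*(x)|\le2\delta+C(\Delta+\delta)x^{-\beta-1}.$$

Thus $|P^*(x)/P(x)-1|\le C(\Delta/x+\delta x^{\bar\beta})$, where $\bar\beta$ is the largest value of $\beta$ in $\Theta$. Also,

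$$\log\{P^*(x)/P(x)\}=\log(\lambda^*/\lambda)-(\beta^*-\beta)\log(x/\alpha)+O(\delta).$$

For a large fixed $x$ and all sufficiently small $\delta$, these relations at $x$ and $2x$ give

$$\Delta\le C\log x\,(\Delta/x+\delta x^{\bar\beta}),$$

with $C$ independent of $x$. Choose $x$ so that $C(\log x)/x\le1/2$. This proves the claim for small $\delta$. For the remaining $\delta$, it follows from the boundedness of $\Theta$.

*Part 3.* Define, with the same threshold $\alpha$ in both terms,

$$W(x)=\int_x^\infty\{\lambda g(y;\alpha,\beta)-\lambda^*g(y;\alpha,\beta^*)\}\,dy.$$

By part 1, $Q^*=Q+W+O(\delta)$ on $[0,\infty)$. Since $\Theta$ is a compact box, the position condition gives a constant $u_1\in(0,1]$ such that $|x-\alpha|\le u_1$ implies $x>0$, $2\mu^*-x>0$ and $2\mu^*-x\ne\alpha$. For such $x$, subtract the identities

$$Q(x)+Q(2\mu-x)=1,\qquad Q^*(x)+Q^*(2\mu^*-x)=1$$

to obtain

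$$W(x)=\int_{2\mu}^{2\mu^*}q(y-x)\,dy-W(2\mu^*-x)+O(\delta).\tag{A.2}$$

On this interval, the first two terms on the right have $\|\cdot\|_s$ norm at most $C(\Delta+\delta)$. For the first term this follows from (C1) and part 1. For the second it holds because the argument stays on one side of $\alpha$.

Take the $r$th finite difference of (A.2) at the nodes $\alpha+u,\alpha,\dots,\alpha-(r-1)u$. The $r$th difference of a function $\phi$ is at most $\|\phi\|_su^s$ in absolute value, and $W$ is constant on $(-\infty,\alpha]$. Hence

$$|W(\alpha+u)-W(\alpha)|\le C(\Delta u^s+\delta),\qquad0<u\le u_1/r.\tag{A.3}$$

Taylor's formula gives $W(\alpha)-W(\alpha+u)=A_0u+A_1u^2/2+O(\Delta u^3)$, where

$$A_0=\frac{\lambda\beta-\lambda^*\beta^*}{\alpha},\qquad A_1=-\frac{\lambda\beta(\beta+1)-\lambda^*\beta^*(\beta^*+1)}{\alpha^2}.$$

Applying (A.3) at $u$ and $u/2$ yields

$$|A_0|u+|A_1|u^2\le C(\Delta u^{s'}+\delta),\qquad s'=\min(s,3).$$

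The formulas for $A_0$ and $A_1$ show that $\Delta\le C(|A_0|+|\beta-\beta^*|)$ and $\Delta\le C(|A_0|+|A_1|)$. Consequently,

$$\Delta\le C(\Delta u^{s'-1}+\delta/u+|\beta-\beta^*|),\qquad \Delta\le C(\Delta u^{s'-2}+\delta/u^2).$$

Take $u$ to be a sufficiently small constant. The first inequality proves the claim for $s>1$, and the second proves it for $s>2$. ∎

### A.2 Lower bounds

**Proof of Theorem 4.1.** Constants do not depend on $n,\eta,w$ or $L$, although the required size of $n$ may depend on $\eta$ and $w$. Let $\|\phi\|_{BV}$ be the supremum of $|\phi|$ plus the total variation of $\phi$. This norm is submultiplicative.

*Step 1: bounds on $D$.* In all three cases, for large $n$,

$$0\le\ell\le C\eta\ \text{ on }[\alpha,2x_n],\qquad |b|\log x_n\le C\eta,\qquad |b|+\ell(2x_n)\le C\eta t_n.\tag{A.4}$$

On $[\alpha,2x_n]$, the $l$th derivative of $G_0-G_1=G_0(1-e^{-\ell})$ is bounded by $C_l\varepsilon x^{-\beta-1-l}\{1+\log(x/\alpha)\}$. Also, $D\ge c\varepsilon$ on $[\alpha+\mu+1,\alpha+\mu+2]$. Therefore

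$$D\ge0,\qquad\int D\asymp\int_\mu^\infty D\asymp\varepsilon,\qquad\|D\|_{BV}\le C\varepsilon.\tag{A.5}$$

In particular, $d\asymp\varepsilon$.

Put $\nu=0$ in Case II and $\nu=1$ otherwise. On $[\alpha,\alpha+w]$ we have $|G_0-G_1|\le C\varepsilon w^\nu$. Leibniz's rule and Table 2 give

$$|D^{(l)}(x)|\le C_l\varepsilon\{1+w^{\nu-l}I(\alpha\le x\le\alpha+w)\},\qquad\varepsilon w^{\nu-s}\le1.\tag{A.6}$$

If $s\le\nu$, it follows that $\|D\|_s\le C\varepsilon$. If $s>\nu$, interpolation between $l=r-1$ and $l=r$ gives $\|D\|_s\le C\varepsilon w^{\nu-s}$. In both cases $\|D\|_s\le C$.

Next we show that

$$\|x^\gamma D(x)\|_{BV}\le C\eta.\tag{A.7}$$

The cutoffs are monotone, so it suffices to consider $x^{\beta\kappa}(1-e^{-\ell})$ on $[\alpha,2x_n]$. If $\kappa=0$, this function is monotone and bounded by $C\eta$. If $\kappa>0$, (A.4) gives $\ell(x)\le C\eta t_n\{1+\log(2x_n/x)\}$. Its supremum and variation are then at most

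$$C\eta t_n\int_0^{2x_n}x^{\beta\kappa-1}\{1+\log(2x_n/x)\}\,dx\le C\eta t_nx_n^{\beta\kappa}=C\eta.$$

By (A.4), $x^{|b|(1+\kappa)}\le C(1+x/x_n)$ for $x\ge1$. Thus $D$, which vanishes beyond $2x_n$, and $\xi$ both satisfy (C1) and (C2) with a fixed constant in place of $L$. This holds for both indices $\beta$ and $\beta_1$.

*Step 2: Hellinger distance and Example 1.* The function $G_1+D$ lies between $G_0$ and $G_1$, and equals $G_0$ outside $[\alpha,\alpha+w]\cup[x_n,\infty)$. We also have $(\sqrt{G_0}-\sqrt{G_1})^2\le\ell^2\max(G_0,G_1)$.

The first interval contributes at most $C(a^2w+b^2w^3)\le C\eta^2/n$ to the squared Hellinger distance. On the second, write $x=x_ny$. By (A.4),

$$|\ell|\le C\eta t_n(1+\log y),\qquad\max(G_0,G_1)\le Cx_n^{-\beta-1}y^{-1-\beta/2}.$$

Its contribution is therefore at most $C\eta^2t_n^2x_n^{-\beta}=C\eta^2/n$. With the Cauchy–Schwarz inequality, we obtain

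$$H^2(G_0,G_1+D)\le C\eta^2/n,\qquad\Big|\int(G_0-G_1-D)\Big|\le C\eta n^{-1/2}.\tag{A.8}$$

In Example 1, this gives $|\tau_1-(1-\lambda)|\le C\eta n^{-1/2}$. Both densities belong to $\mathcal M_{\rm free}$ by Step 1. The bound on $H^2(f_0,f_1)$ follows from $H^2(u+u',v+v')\le H^2(u,v)+H^2(u',v')$.

The remaining steps concern Example 2.

*Step 3: positivity and mass.* Comparing the sum with an integral gives

$$\Big|S(x)-\frac1{2d}\int_{-\infty}^xD\Big|\le\|D\|_{BV}.$$

Since $c_0=d^{-1}\int D$ and one of $x$ and $2\mu-x$ is at most $\mu$, (A.5) yields

$$c_0\ge V(x)\ge\frac1{2d}\Big(\int_x^\infty D+\int_{2\mu-x}^\infty D\Big)-C\varepsilon\ge c>0.$$

The support of $\zeta$ has length $2\mu+4\sigma$, so $1/2+\lambda\le\tau\le1$. Hence $q_0$ and $q_1$ are positive, and are bounded below at their centers by a positive constant. They satisfy (C2) by Step 1.

Moreover,

$$\int_\mu^{\mu+d}q_0=c_0d-\int_{\mu-d}^{\mu+d}S=\int D-\int_{-\infty}^{\mu+d}D=\int_{\mu+d}^\infty D.$$

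It follows that $\int_{\mu_1}^\infty q_1=\int_\mu^\infty q_0=1/2$. Since $q_1$ is symmetric about $\mu_1$, it is a probability density. This proves (C3).

*Step 4: smoothness.* The two formulas for $q_1$ overlap on an interval of length at least $2\mu$, so $\|q_1\|_s\le C\|q_0+D\|_s$. It therefore suffices to bound the Hölder norm of $S$ on $[-2\sigma,2\mu+2\sigma]$. If $\alpha>2\mu$, then $S$ vanishes there.

In general, the sum defining $S$ has $O(1/\varepsilon)$ nonzero terms on this interval. At most $1+Cu/\varepsilon$ of their arguments fall in any interval of length $u$. By (A.6), the derivatives of $S$ up to order $\nu$ are bounded, which settles $s\le\nu$.

For $\nu<s\le\nu+1$ and $0<u\le1$, (A.6) gives

$$\begin{aligned}|S^{(\nu)}(x+u)-S^{(\nu)}(x)|&\le Cu+C\Big(1+\frac{u+w}{\varepsilon}\Big)\varepsilon\min(1,u/w)\\&\le Cu+C\varepsilon(u/w)^{s-\nu}\le Cu^{s-\nu}.\end{aligned}$$

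This proves (C1) in Case I for $s\le2$, and in Case II for $s\le1$.

In Case III, $\varepsilon\le w$ for large $n$. The same count gives $|S^{(l)}|\le C_lw^{2-l}$ for $l\ge2$. For $s>2$, interpolation then yields $\|q_i\|_s\le Cw^{2-s}=CL/L_0$. This is at most $L$ when $L_0$ is large enough.

*Step 5: the selection probabilities.* Let $R=q_1/q_0$. We claim that

$$\|R-1\|_{BV}\le C\eta\quad\text{on }(-\infty,0).\tag{A.9}$$

Put $y=2\mu-x>2\mu$ and $\nabla\phi(y)=\phi(y+2d)-\phi(y)$. Then $q_0(x)=q_0(y)$ and $q_1(x)=(q_0+D)(y+2d)$. Since $S$ vanishes on the negative axis, $\nabla V(y)=-D(y+2d)$. Hence

$$R(x)-1=\frac{V(y)\nabla\zeta(y)+\tau\nabla\xi(y)+\{1-\zeta(y+2d)\}D(y+2d)}{q_0(y)}.$$

First consider $2\mu\le y\le2\mu+2\sigma$. Here $S$ is a sum of $O(1/\varepsilon)$ terms, each with $BV$ norm $O(\varepsilon)$, and $q_0\ge c$. So $V$ and $1/q_0$ have bounded $BV$ norms. The numerator has $BV$ norm $O(\varepsilon)$, and $\varepsilon\le\eta$.

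For $y\ge2\mu+2\sigma$, the expression equals

$$\frac{\nabla\xi(y)}{\xi(y)}+\frac{D(y+2d)}{\tau\xi(y)}.$$

The first term has $BV$ norm $O(d)$, because $|(\log\xi)'|\le C/y$ and $|(\log\xi)''|\le C/y^2$ there. The second is $(y+2d)^\gamma D(y+2d)$ multiplied by

$$\frac1{\tau c_n}\Big(\frac{y-\mu}{y+2d}\Big)^\gamma\Big\{1+\frac{(y-\mu)^2}{x_n^2}\Big\}.$$

This factor is monotone and bounded for $y\le2x_n$. Thus (A.7) proves (A.9).

For small $\eta$, it follows that $0\le\psi\le C\eta$. On the negative axis, $1-\pi_0$ is proportional to $e^{-\psi}$ and $1-\pi_1$ is proportional to $e^{-\psi-\log R}$. Both exponentials are nonincreasing, by the definition of $\psi$.

Let $N=\int_{-\infty}^0q_0$. Then $1/4+\lambda/2\le\tau/2\le N\le1/2$. Since $\lambda<1/2$, the ratio $\lambda/N$ lies in a fixed compact subset of $(0,1)$. By (A.9),

$$M_i=N-\lambda+O(\eta),\qquad\pi_i(x)=\lambda/N+O(\eta)\quad\text{uniformly in }x<0.$$

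For small $\eta$, therefore, $M_i\ge c$ and $0<\pi_i<1$ on the negative axis, and each $\pi_i$ has the stated monotonicity and variation. By construction, $\int\pi_iq_i=\lambda_i$. Thus $f_0,f_1\in\mathcal M_{\rm loss}$.

*Step 6: distance.* On $[0,\infty)$ we have $f_0=q_0+G_0$ and $f_1=q_0+G_1+D$. On the negative axis the two densities are proportional, with masses $M_0$ and $M_1$. Both integrate to one, so $M_1-M_0=\int(G_0-G_1-D)$. By (A.8),

$$H^2(f_0,f_1)\le H^2(G_0,G_1+D)+(\sqrt{M_0}-\sqrt{M_1})^2\le C\eta^2/n.\qquad∎$$

## REFERENCES

[1] Blomquist, S., Newey, W. K., Kumar, A., and Liang, C.-Y. (2021). On bunching and identification of the taxable income elasticity. *Journal of Political Economy*, 129(8):2320–2343.

[2] Bordes, L., Delmas, C., and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model where one component is known. *Scandinavian Journal of Statistics*, 33(4):733–752.

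[3] Bordes, L. and Vandekerkhove, P. (2010). Semiparametric two-component mixture model with a known component: An asymptotically normal estimator. *Mathematical Methods of Statistics*, 19(1):22–41.

[4] Burgstahler, D. and Dichev, I. (1997). Earnings management to avoid earnings decreases and losses. *Journal of Accounting and Economics*, 24(1):99–126.

[5] Chu, C. K. and Cheng, P. E. (1996). Estimation of jump points and jump values of a density function. *Statistica Sinica*, 6(1):79–95.

[6] de Haan, L. and Resnick, S. I. (1980). A simple asymptotic estimate for the index of a stable distribution. *Journal of the Royal Statistical Society, Series B*, 42(1):83–87.

[7] Gayraud, G. (2002). Minimax estimation of a discontinuity for the density. *Journal of Nonparametric Statistics*, 14(1–2):59–66.

[8] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12(3):1079–1084.

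[9] Huang, K. (2026). Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

[10] Huang, M., Wang, S., Wang, H., and Jin, T. (2018). Maximum smoothed likelihood estimation for a class of semiparametric Pareto mixture densities. *Statistics and Its Interface*, 11:31–40.

[11] Hunter, D. R., Wang, S., and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *The Annals of Statistics*, 35(1):224–251.

[12] Ma, Y. and Yao, W. (2015). Flexible estimation of a semiparametric two-component mixture model with one parametric component. *Electronic Journal of Statistics*, 9(1):444–474.

[13] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics*, 8(6):1348–1360.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[15] Xiang, S., Yao, W., and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. *Statistical Science*, 34(3):391–404.
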